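\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\one}{\bm{1}}

\title{\LARGE \bf
An Elementary Proof of Direction-only Orientation Alignment
in Leader-Follower Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran, Ahn, and Kim proposed a control law by which agents at fixed
positions align their orientations with that of a nonrotating leader,
using direction measurements alone. The network is acyclic, the first two
agents observe a landmark not collinear with them, and every later agent
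has two neighbors not collinear with it. This note gives a short proof of
their main theorem: the aligned state is almost globally asymptotically
stable and locally exponentially stable. The proof holds for all positive
gains. In unit quaternions each follower is a damped particle in a
quadratic potential, so it approaches an eigenspace of a symmetric
$4\times4$ matrix. One differential inequality for the difference of two
trajectories shows that the undesired eigenspaces attract only a null set.
No input-to-state stability, chain recurrence, or invariant manifold
theorem is used, and the undesired equilibria need not be isolated.
\end{abstract}

\section{Introduction}
Cooperating vehicles can interpret each other's measurements directly once
their body frames agree. Relative orientations are hard to measure, whereas
a camera readily provides the direction to a neighbor. Building on the
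estimation scheme of \cite{Tran2020}, Tran, Ahn, and Kim \cite{Tran2022}
designed an alignment law for acyclic leader-follower networks that uses
only such directions. Their main result \cite[Thm.~3]{Tran2022} states that,
for stationary agents in nondegenerate position, all orientations converge
almost globally to the constant orientation of the leader. Global
asymptotic stability is out of reach of continuous feedback on $SO(3)$
\cite{Bhat2000}.

The proof in \cite{Tran2022} passes through seven lemmas and two auxiliary
theorems. It uses the classification of the critical points of a trace
function \cite{Bullo2005}, Lyapunov functions with cross terms, Chetaev's
theorem, and the almost global input-to-state stability (ISS) theory of
\cite{Angeli2011}. The final theorem places no condition on the gains.
However, the auxiliary theorems need certain gain matrices $\bm K_i$ to have
distinct eigenvalues, and the ISS lemma is stated for large gains and nearly
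equal eigenvalues.

A related first-order observer is analyzed in \cite{Boughellaba2023}, again
through \cite{Angeli2011} and with distinct eigenvalues. The shortest
earlier route to the theorem that we know of is the cascade theorem of
Welde, Kvalheim, and Kumar \cite[Cor.~1, Rem.~4]{Welde2023}. It rests on the
chain recurrence of limit sets of asymptotically autonomous systems
\cite{Mischaikow1995} and on the stable manifold theorem. It also needs
isolated equilibria, which excludes repeated eigenvalues. Nonisolated
saddles of time-varying iterations are treated in \cite{Musat2026} by
constructing center-stable sets with the graph transform.

This note proves the theorem of \cite{Tran2022}, under its sensing and
noncollinearity assumptions, without this machinery. There are three
simplifications. First, a single quaternion equation describes every
follower, forced or unforced, and its equilibria are visibly eigenvectors.
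Second, the input from converging predecessors is integrable, so the plain
energy suffices for the convergence analysis. Third, no stable manifold is
constructed. We only show that the velocities that keep an agent near an
undesired eigenspace meet each line of a parallel family at most once. The
estimate is uniform along the eigenspace, and thus all positive gains are
covered with no case distinction.

The ingredients have precedents. The quadratic form of the alignment error
in quaternions is that of Davenport's $q$-method (see \cite{Shuster1981}),
and it is used in attitude control in \cite{Tayebi2012}. The energy argument
is standard for damped mechanical systems
\cite{Koditschek1989,Attouch2000}. Comparing two trajectories through an
indefinite quadratic form is the cone condition of invariant manifold theory
\cite{Robinson1993,Zgliczynski2009}. For a forced observer of a single
direction, uniqueness of the exceptional initial condition is shown in
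\cite{Bouazza2026}. Our contribution is the short, self-contained argument
obtained by applying the cone condition in the ambient quaternion space.

Section~\ref{sec:prelim} describes the network and the control law.
Section~\ref{sec:align} contains the proof, Section~\ref{sec:example} works
out a degenerate example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced
matrix norm, and define $\bm\omega^\wedge$ by
$\bm\omega^\wedge\bm a=\bm\omega\times\bm a$. A subset of a manifold is
\emph{null} if it has Lebesgue measure zero in every chart. An equilibrium
is \emph{almost globally asymptotically stable} if it is asymptotically
stable and attracts all initial states outside a null set.

Besides Fubini's theorem and the basic existence theory of differential
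equations, we use two textbook facts \cite{Khalil2002}. An equilibrium of a
$C^1$ vector field with Hurwitz Jacobian is locally exponentially stable. A
uniformly continuous integrable function on $[0,\infty)$ tends to zero
(Barbalat's lemma).

\subsection{Quaternions}
Identify $\mb R^4$ with the quaternions and $\mb R^3$ with the pure
quaternions. The multiplicative unit is $\one$, the conjugate of $\bm q$ is
$\bar{\bm q}$, and its real part is $q_0=\bm q\cdot\one$. For
$\bm a,\bm b\in\mb R^3$,
\begin{equation}\label{eq:product}
\bm a\bm b=-(\bm a\cdot\bm b)\one+\bm a\times\bm b .
\end{equation}
A unit quaternion defines the rotation
$\bm R(\bm q)\bm a=\bm q\bm a\bar{\bm q}$. In particular, $\pm\one$ give
$\bm I_3$, and a pure unit quaternion gives the half-turn about its own
direction. Let
\[
TS^3=\{(\bm q,\bm v)\in\mb R^8:|\bm q|=1,\ \bm q\cdot\bm v=0\}.
\]
The map $(\bm q,\bm v)\mapsto(\bm R(\bm q),2\bar{\bm q}\bm v)$ is a smooth
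double cover of $SO(3)\times\mb R^3$ by $TS^3$, so it preserves null sets.
It lifts $\dot{\bm R}=\bm R\bm\omega^\wedge$ to
$\dot{\bm q}=\bm v=\frac12\bm q\bm\omega$.

\subsection{Problem formulation}
There are $n$ agents and finitely many landmarks, all at fixed positions in
$\mb R^3$. Agent $i$ has orientation $\bm R_i\in SO(3)$ and body angular
velocity $\bm\omega_i$. The leader, agent $1$, does not rotate. We take its
frame as the reference frame, so that $\bm R_1=\bm I_3$. The unit vector
from $i$ to $j$ is $\bm b_{ij}$, and agent $i$ sees it as
$\bm b_{ij}^i=\bm R_i^\top\bm b_{ij}$.

\begin{definition}
In a \emph{leader-follower network}, agent $2$ has the neighbor set
$\mc N_2=\{1\}$, and each agent $i\ge3$ has a neighbor set
$\mc N_i\subseteq\{1,\ldots,i-1\}$ with at least two elements.
\end{definition}

\begin{Assumption}\label{ass:sensing}
For each $j\in\mc N_i$, agent $i$ measures $\bm b_{ij}^i$ and receives the
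measurements of agent $j$, including $\bm b_{ji}^j$. Agents $1$ and $2$ also
measure their directions to the landmarks.
\end{Assumption}

\begin{Assumption}\label{ass:geometry}
The agents occupy distinct points, and each agent $i\ge3$ has two neighbors
not collinear with it. There is at least one landmark, and none lies on the
line through agents $1$ and $2$.
\end{Assumption}

Agent $3$ may serve as the landmark. The additional noncoplanarity condition
of \cite{Tran2022} will not be needed.

For $i=2,\ldots,n$, the alignment law \cite[Eqs.~(15), (17)]{Tran2022} gives
the closed loop
\begin{equation}\label{eq:law}
\begin{aligned}
\dot{\bm R}_i&=\bm R_i\bm\omega_i^\wedge,\qquad
\dot{\bm\omega}_i=-k_\omega\bm\omega_i-\bm e_i,\\
\bm e_i&=\sum_{j\in\mc J_i}k_{ij}\,(\bm R_i^\top\bm b_{ij})\times\bm c_{ij},
\end{aligned}
\end{equation}
with gains $k_\omega,k_{ij}>0$. The set $\mc J_i$ indexes the following
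terms.
\begin{enumerate}[(a)]
\item Each neighbor $j\in\mc N_i$ contributes $\bm b_{ij}$, with
$\bm c_{ij}=-\bm b_{ji}^j=\bm R_j^\top\bm b_{ij}$.
\item For $i=2$, each landmark contributes a unit normal $\bm b_{2j}$ of the
plane through it and the first two agents. Here $\bm c_{2j}=\bm b_{2j}$ is
the same normal as computed by the leader.
\item For $i\ge3$, a virtual neighbor $\nu$ contributes the normalization
$\bm b_{i\nu}$ of $\bm b_{ij}\times\bm b_{il}$, where $j,l$ are the
neighbors in Assumption~\ref{ass:geometry}. We let $\bm c_{i\nu}$ be the
normalization of $\bm b_{ji}^j\times\bm b_{li}^l$, or zero if this product
vanishes.
\end{enumerate}

The vector $\bm c_{i\nu}$ is left implicit in \cite{Tran2022}. Its exact
form is immaterial, because the proof uses only the following two
properties, which hold under Assumptions~\ref{ass:sensing}
and~\ref{ass:geometry}.
\begin{enumerate}
\item[(P1)] The $\bm b_{ij}$, $j\in\mc J_i$, are constant unit vectors that
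do not all lie on one line.
\item[(P2)] Each $\bm c_{ij}$ is a bounded Borel function of
$(\bm R_2,\ldots,\bm R_{i-1})$. It is $C^1$ near
$(\bm I_3,\ldots,\bm I_3)$ and equals $\bm b_{ij}$ at that point.
\end{enumerate}
In particular, the virtual neighbor may be omitted, and the extra direction
of \cite[Rem.~1]{Tran2022} may be added.

System \eqref{eq:law} is solved one agent at a time. Given the motion of its
predecessors, agent $i$ obeys an equation that is polynomial in its own
state, with bounded measurable coefficients. Since $\bm e_i$ is bounded, the
state at any one time determines a unique absolutely continuous solution on
$[0,\infty)$, along which $\bm\omega_i$ and $\dot{\bm\omega}_i$ are bounded.
By Gronwall's inequality, the map between the states of agent $i$ at two
times is locally Lipschitz in both directions, so it preserves null sets. By
Picard iteration, the solution of the network is a Borel function of time
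and of the initial state.

\begin{Problem}
Show that the \emph{aligned state}, in which
$(\bm R_i,\bm\omega_i)=(\bm R_1,\bm 0)$ for all $i$, is almost globally
asymptotically stable for \eqref{eq:law}, for any positive gains.
\end{Problem}

\section{Orientation Alignment}\label{sec:align}
We first write the dynamics of a follower in quaternions. We then study one
follower whose predecessors converge, and finish by induction.

\subsection{The equation of a follower}
Define
\[
\bm K_i=\sum_{j\in\mc J_i}k_{ij}\bm b_{ij}\bm b_{ij}^\top,\qquad
\bm L_i=\mathrm{tr}(\bm K_i)\bm I_3-\bm K_i .
\]
Since $\bm a\cdot\bm L_i\bm a=\sum_jk_{ij}|\bm b_{ij}\times\bm a|^2$, the
matrix $\bm L_i$ is positive definite by (P1). Fix $i$, let $\bm q(t)$ be a
lift of $\bm R_i(t)$, and put $\bm M=\mathrm{diag}(0,\bm L_i)$. This
$4\times4$ matrix is positive semidefinite with kernel $\mb R\one$.

\begin{Lemma}\label{lm:lift}
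Along \eqref{eq:law},
\begin{equation}\label{eq:q}
\ddot{\bm q}+k_\omega\dot{\bm q}+\bm M\bm q
=(\bm q\cdot\bm M\bm q-|\dot{\bm q}|^2)\bm q+\bm f(t,\bm q),
\end{equation}
where $\bm f$ is a cubic polynomial in $\bm q\in\mb R^4$ whose coefficients
are linear in the errors $\bm b_{ij}-\bm c_{ij}(t)$.
\end{Lemma}
\begin{proof}
This is a direct computation with \eqref{eq:product}; see the Appendix.
\end{proof}

\begin{Lemma}\label{lm:local}
For each $i$, the aligned state of the subnetwork $\{1,\ldots,i\}$ is
locally exponentially stable.
\end{Lemma}
\begin{proof}
Use the pure parts $\bm y_j$ of the lifts near $\one$, and their
derivatives, as coordinates. The first term on the right of \eqref{eq:q}
vanishes to second order. The term $\bm f$ vanishes identically when the
predecessors are aligned. Hence the linearization is block triangular, with
diagonal blocks
$\ddot{\bm y}_j+k_\omega\dot{\bm y}_j+\bm L_j\bm y_j=\bm 0$. These are
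Hurwitz because $k_\omega>0$ and $\bm L_j$ is positive definite.
\end{proof}

\subsection{A follower with converging predecessors}
In this subsection we fix a trajectory of agents $1,\ldots,i-1$ that
converges to the aligned state. (For $i=2$ this is no condition.) The
convergence is exponential by Lemma~\ref{lm:local}. By (P2), the
coefficients of $\bm f(t,\cdot)$ therefore decay exponentially. They do not
depend on the initial state of agent $i$.

\begin{Lemma}\label{lm:energy}
For every solution of \eqref{eq:q} on $TS^3$ there is an eigenvalue $m$ of
$\bm M$ such that
\begin{equation}\label{eq:limit}
\dot{\bm q}\to\bm 0,\qquad(\bm M-m\bm I_4)\bm q\to\bm 0
\qquad(t\to\infty).
\end{equation}
\end{Lemma}
\begin{proof}
Since $\bm q\cdot\dot{\bm q}=0$, the energy
$E=|\dot{\bm q}|^2+\bm q\cdot\bm M\bm q\ge0$ satisfies
\[
\dot E=-2k_\omega|\dot{\bm q}|^2+2\bm f\cdot\dot{\bm q}.
\]
The last term is integrable because $\dot{\bm q}$ is bounded. Hence
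$|\dot{\bm q}|^2$ is integrable and $E$ has a limit $m$. As $\ddot{\bm q}$
is bounded, Barbalat's lemma gives $\dot{\bm q}\to\bm 0$.

Equation \eqref{eq:q} now reads
$\ddot{\bm q}=-(\bm M-m\bm I_4)\bm q+o(1)$. Integrate it over $[t,t+1]$. On
this interval both $\bm q$ and $\dot{\bm q}$ vary by $o(1)$, and we obtain
$(\bm M-m\bm I_4)\bm q(t)\to\bm 0$. Since $|\bm q|=1$, the number $m$ is an
eigenvalue.
\end{proof}

If $m=0$, the pure part of $\bm q$ tends to zero and agent $i$ aligns. The
next lemma shows that the other eigenvalues are exceptional.

\begin{Lemma}\label{lm:null}
For each $m>0$, the initial states in $TS^3$ whose solutions satisfy
\eqref{eq:limit} form a null set.
\end{Lemma}
\begin{proof}
Put $\bm N=\bm M-m\bm I_4$, so that $\bm N\one=-m\one$. Subtract $m\bm q$
from both sides of \eqref{eq:q}. With $\bm x=(\bm q,\bm v)$ and
$\bm v=\dot{\bm q}$, this gives
\[
\dot{\bm x}=\bm A\bm x+\big(\bm 0,\ \rho(\bm x)\bm q+\bm f(t,\bm q)\big),
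\]
where
\[
\bm A=\begin{bmatrix}\bm 0&\bm I_4\\-\bm N&-k_\omega\bm I_4\end{bmatrix},
\qquad \rho(\bm x)=\bm q\cdot\bm N\bm q-|\bm v|^2 .
\]

\emph{Step 1: a quadratic form.} There are $\gamma>0$ and a symmetric matrix
$\bm P$ such that, with $W(\bm x)=\bm x\cdot\bm P\bm x$,
\begin{equation}\label{eq:P}
\bm A^\top\bm P+\bm P\bm A-\gamma\bm P\succeq\bm I_8,\qquad
W(\bm 0,\one)>0 .
\end{equation}
Indeed, let $s>0$ solve $s^2+k_\omega s=m$. Then
$\bm\ell=((k_\omega+s)\one,\one)$ satisfies $\bm A^\top\bm\ell=s\bm\ell$.
Choose $\gamma\in(0,2s)$ outside the finite spectrum of the linear map
$\bm P\mapsto\bm A^\top\bm P+\bm P\bm A$ on symmetric matrices. We can then
solve the first relation in \eqref{eq:P} with equality. Adding
$\beta\bm\ell\bm\ell^\top$ to $\bm P$, with $\beta>0$, adds
$\beta(2s-\gamma)\bm\ell\bm\ell^\top\succeq0$ to its left side and adds
$\beta$ to $W(\bm 0,\one)$. A large $\beta$ gives \eqref{eq:P}.

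\emph{Step 2: comparing two trajectories.} Choose $\varepsilon\in(0,1]$ so
small that $12\varepsilon\|\bm P\|\le1$ and
\begin{equation}\label{eq:u}
W(\bm 0,\bm u)>0\quad\text{whenever }|\bm u-\one|\le\varepsilon/m .
\end{equation}
Consider the compact convex set
\[
C=\{(\bm q,\bm v)\in\mb R^8:
|\bm q|\le1,\ |\bm N\bm q|\le\varepsilon,\ |\bm v|\le\varepsilon\}.
\]
On $C$ we have $|\rho|\le2\varepsilon$ and
$|\nabla\rho|=2|(\bm N\bm q,-\bm v)|\le3\varepsilon$, so $\rho(\bm x)\bm q$
is $5\varepsilon$-Lipschitz there. Choose $T_0\ge0$ such that
$\bm f(t,\cdot)$ is $\varepsilon$-Lipschitz on the unit ball for all
$t\ge T_0$.

For $T\ge T_0$, let $S_T\subset TS^3$ be the closed set of states at time
$T$ whose solutions remain in $C$ for all $t\ge T$. By \eqref{eq:P}, the
difference $\bm d$ of two such solutions satisfies
\[
\tfrac{d}{dt}W(\bm d)\ge\gamma W(\bm d)+(1-12\varepsilon\|\bm P\|)|\bm d|^2
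\ge\gamma W(\bm d).
\]
Thus $W(\bm d(t))\ge e^{\gamma(t-T)}W(\bm d(T))$. Since $\bm d$ is bounded,
we conclude that
\begin{equation}\label{eq:cone}
W(\bm x-\bm x')\le0\qquad\text{for all }\bm x,\bm x'\in S_T .
\end{equation}

\emph{Step 3: slicing by lines.} Fix a unit quaternion $\bm q$ with
$|\bm N\bm q|\le\varepsilon$, and let $\bm u=\one-q_0\bm q\in\bm q^\perp$.
Then
\[
|\bm u-\one|=|q_0|=|\one\cdot\bm N\bm q|/m\le\varepsilon/m .
\]
By \eqref{eq:u} and \eqref{eq:cone}, every line in $\bm q^\perp$ parallel to
$\bm u$ contains at most one $\bm v$ with $(\bm q,\bm v)\in S_T$. By
Fubini's theorem $S_T$ is null, and so is the set of initial states whose
solutions lie in $S_T$ at time $T$. A solution satisfying \eqref{eq:limit}
starts in this set for some integer $T\ge T_0$, and a countable union of
null sets is null.
\end{proof}

\subsection{Stability of the network}
\begin{Theorem}\label{thm:main}
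Let Assumptions~\ref{ass:sensing} and~\ref{ass:geometry} hold or, more
generally, let (P1) and (P2) hold. Then, for all positive gains $k_\omega$
and $k_{ij}$, system \eqref{eq:law} has the following properties.
\begin{enumerate}[(i)]
\item Fix a trajectory of agents $1,\ldots,i-1$ that converges to the
aligned state. From every initial state of agent $i$,
$\bm\omega_i\to\bm 0$ and $\bm R_i$ approaches the set consisting of
$\bm R_1=\bm I_3$ and the half-turns about eigenvectors of $\bm K_i$. From
almost every initial state, $\bm R_i\to\bm R_1$.
\item The aligned state of the network is almost globally asymptotically
stable and locally exponentially stable. Every other equilibrium is
unstable.
\end{enumerate}
\end{Theorem}
\begin{proof}
The unit eigenvectors of $\bm M$ are $\pm\one$, with eigenvalue zero, and
the unit eigenvectors of $\bm K_i$, with positive eigenvalues. So (i)
follows from Lemma~\ref{lm:energy} and from Lemma~\ref{lm:null} applied to
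the at most three positive eigenvalues.

Let $B_i$ be the Borel set of initial states of agents $2,\ldots,i$ from
which they all converge to the aligned state. By (i), $B_2$ has full
measure, and so does the section of $B_i$ over each point of $B_{i-1}$. By
Fubini's theorem and induction, $B_n$ has full measure.
Lemma~\ref{lm:local} gives local exponential stability. Finally, $B_n$ is
dense, so every neighborhood of any other equilibrium contains states that
converge to the aligned state. Such an equilibrium is unstable.
\end{proof}

\begin{Remark}
Part (ii) contains \cite[Thm.~3]{Tran2022}. The auxiliary results
\cite[Thms.~1, 2]{Tran2022} are the case $\bm c_{ij}\equiv\bm b_{ij}$, that
is, $\bm f=\bm 0$. The equilibria of \eqref{eq:q} are then exactly the unit
eigenvectors of $\bm M$ at rest. They give four rotations when $\bm K_i$ has
distinct eigenvalues. This holds for almost all gains, since the
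discriminant of the characteristic polynomial of $\bm K_i$ is a nonzero
polynomial in the gains. To see that it is nonzero, give two nonparallel
directions the gains $1$ and $2$, and the others gain $0$. Then $\bm K_i$
has rank $2$, trace $3$, and an eigenvalue of at least $2$, so its
eigenvalues are distinct.
\end{Remark}

\section{Example}\label{sec:example}
Let a follower see its two neighbors at a right angle, and let all gains
equal $1$. With the virtual neighbor, $\bm K_i=\bm I_3$ and
$\bm M=\mathrm{diag}(0,2,2,2)$. Once the predecessors are aligned, every
half-turn at rest is an equilibrium. Results that require isolated
equilibria therefore do not apply.

In Lemma~\ref{lm:null} all these equilibria belong to the single value
$m=2$. Write $\bm q=(q_0,\bm y)$ and $\bm v=(v_0,\bm w)$, and put
$\xi=2q_0+v_0$ and $\eta=q_0-v_0$. The linear system
$\dot{\bm x}=\bm A\bm x$ reads $\dot\xi=\xi$, $\dot\eta=-2\eta$,
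$\dot{\bm y}=\bm w$, $\dot{\bm w}=-\bm w$. The form
\[
W=2\xi^2-\eta^2-|\bm y+\bm w|^2-|\bm w|^2
\]
has $W(\bm 0,\one)=1$, and along this system
\[
\dot W-W=2\xi^2+5\eta^2+|\bm y+\bm w|^2+3|\bm w|^2
\]
is positive definite. Hence a positive multiple of $W$ satisfies
\eqref{eq:P} with $\gamma=1$.

The direction $\bm u$ of Step~3 corresponds to the angular velocity
$2\bar{\bm q}\bm u=-2\bm y$, which lies along the rotation axis of
$\bm R_i$. So if a state at time $T\ge T_0$ keeps the agent in $C$ forever,
any change of its spin about that axis makes it leave $C$.

\section{Conclusion}\label{sec:concl}
For stationary agents in an acyclic leader-follower network with
noncollinear measurements and a nonrotating leader, we have shown that the
law of \cite{Tran2022} aligns all orientations almost globally, for any
positive gains. The proof consists of a quaternion identity, a
linearization, an energy estimate, and a comparison of two trajectories. It
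uses acyclicity to treat the predecessors of an agent as a given input, and
it does not address graphs with cycles.

\appendix
\subsection{Proof of Lemma~\ref{lm:lift}}
We drop the index $i$ and put
$\bm a_j=\bar{\bm q}\bm b_j\bm q=\bm R^\top\bm b_j$. Differentiate
$\dot{\bm q}=\frac12\bm q\bm\omega$ and use
$\bm\omega^2=-|\bm\omega|^2\one=-4|\dot{\bm q}|^2\one$. This gives
\begin{equation}\label{eq:app}
\ddot{\bm q}+k_\omega\dot{\bm q}+|\dot{\bm q}|^2\bm q
=-\tfrac12\sum_jk_j\,\bm q(\bm a_j\times\bm b_j)+\bm f,
\end{equation}
where
\[
\bm f=\tfrac12\sum_jk_j\,\bm q
\big[(\bar{\bm q}\bm b_j\bm q)\times(\bm b_j-\bm c_j(t))\big]
\]
has the stated form.

For a unit vector $\bm b\in\mb R^3$, the linear map
$\bm q\mapsto\frac12(\bm q+\bm b\bm q\bm b)$ annihilates $\one$ and $\bm b$,
because $\bm b^2=-\one$. It fixes the pure quaternions orthogonal to
$\bm b$, because they anticommute with $\bm b$. Its matrix is therefore
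$\mathrm{diag}(0,\bm I_3-\bm b\bm b^\top)$, and so
\[
\bm M\bm q=\tfrac12\sum_jk_j(\bm q+\bm b_j\bm q\bm b_j)
=\tfrac12\sum_jk_j\,\bm q(\one+\bm a_j\bm b_j).
\]
By \eqref{eq:product}, the last sum equals
$\frac12\sum_jk_j\,\bm q(\bm a_j\times\bm b_j)$, which is orthogonal to
$\bm q$, plus a real multiple of $\bm q$. Hence
\[
\tfrac12\sum_jk_j\,\bm q(\bm a_j\times\bm b_j)
=\bm M\bm q-(\bm q\cdot\bm M\bm q)\bm q .
\]
Substitution into \eqref{eq:app} gives \eqref{eq:q}.

\end{document}
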